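# Periodic Distributed Filters: The Communication–Accuracy Trade-off of Linear Filtering with Unrestricted Lag Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state centralized Kalman filter (CKF) of a periodic plant has the period of the plant, and a Riccati equation gives its error. This paper shows that neither property carries over to optimal distributed filtering. The network is fully connected, each node broadcasts one real number per fusion step, all operations are linear, and the designer may choose any finite estimation lag. Firstly, periodic filters are shown to outperform time-invariant ones by arbitrarily large factors in communication and error simultaneously. This happens even at zero lag, for suitable time-invariant plants. Then, for every integer $K\ge2$, it is proved that no algorithm distinguishes between the following two cases: a periodic filter with one fusion step comes within a factor $1+1/K$ of the CKF error; or every linear filter with $K$ fusion steps is more than $K$ times worse than the CKF. The state dimension and the sensors are part of the input, while the dynamics may be fixed in advance, for instance as a random walk. The proof combines interference alignment, realization theory and the theorem $\mathrm{MIP}^*=\mathrm{RE}$. Finally, for stable plants and a prescribed lag, the optimal error is shown to be computable.

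## I. Introduction

Periodicity enters state estimation in two ways. It may belong to the plant, or the designer may introduce it through scheduling, multirate sampling and packetization. In centralized estimation the second kind brings no benefit. Under standard assumptions, Bittanti *et al.* [1] proved that the optimal filter settles to the period of the plant, and that a periodic Riccati equation determines its error.

Much work on sensor networks seeks an equally explicit theory for distributed filters. Olfati-Saber [2] proposed consensus-based filters with several fusion steps per sample. Battilotti *et al.* [3] and Qian *et al.* [4] analyzed how such filters approach the CKF as the number $L$ of fusion steps grows. For periodic plants, Qian *et al.* [5] proved that the error covariance of the consensus-on-measurement filter becomes periodic with the plant, and that its gap to the CKF decays exponentially in $L$. Hu *et al.* [6] established periodic convergence for covariance intersection. Recent studies treat fixed-gain synthesis [7] and the interplay of communication, connectivity and observability [8].

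These results describe particular filter structures. The underlying question is how small the gap can be made by *any* linear filter with a given amount of communication. Its single-sample version is the distributed dimension reduction problem [9], [10], which is NP-hard [11] but has finitely many variables. Once the period becomes a design parameter, the number of variables is unbounded.

Long periods are known to help in other settings. Periodic controllers improve robustness margins [12], and block codes solve network coding problems that scalar codes cannot [13]. Network codes can encode polynomial equations [14], and solvability at some block length is undecidable for multilinear representations [15] and for general network codes [16]. Those undecidability theorems concern exact solvability at exact rates, so they leave room for approximate design. To the author's knowledge, no earlier result rules out approximating the optimal error of a distributed filter.

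The contributions are as follows.

1. Systems of noncommutative quadratic equations are embedded in sensor networks (**Theorem 1**). An exact matrix solution yields a nearly centralized periodic filter with $L=1$. Conversely, a linear filter with $K$ times the communication and $K$ times the CKF error still yields an approximate Hermitian solution. It follows that the period needed by a good filter is not controlled by the period of the plant (**Theorem 2**).

2. When the lag is unrestricted, the optimal trade-off for linear filters cannot be computed, even up to arbitrary constant factors in both communication and error (**Theorem 3**). No computable function bounds the necessary period or lag (**Corollary 1**). These two results use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji *et al.* [17], although the networks are entirely classical.

3. For stable plants and a prescribed lag, the optimal error is computable, and filters of period $p$ approach it at rate $O(1/p)$ along multiples of the plant period (**Theorem 4**).

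Section II gives the model and some lemmas. Sections III and IV contain the main results. Section V presents an example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the largest singular value, and $X^*$ is the conjugate transpose. All projections are orthogonal. The corank of a projection $\Pi$ is the rank of $I-\Pi$.

## II. Preliminaries and Problem Formulation

### A. System Model

A plant is observed by $N$ sensors:

$$
x_{k+1}=A_kx_k+\omega_k,\qquad y_{i,k}=C_{i,k}x_k+v_{i,k}.\tag{1}
$$

Here $x_k\in\mathbb R^n$, and measurements start at $k=1$. The vectors $x_0,\omega_k,v_{i,k}$ are independent, Gaussian and zero-mean. The noise covariances $Q_k$ and $R_{i,k}$ are positive definite, and all matrices are $\mathcal T$-periodic. The word *plant* refers to $(A_k,Q_k)$. The sensors constructed below are time-invariant.

### B. Linear Distributed Filters

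Each sampling instant is followed by $L$ fusion steps. In each step, every node broadcasts one real number to all other nodes. This number is a linear function of the node's measurements so far and of the earlier broadcasts. After the fusion steps of instant $k+\ell$, node $i$ outputs an estimate $\hat x_{i,k}$ that is linear in the data it holds. The integer $\ell\ge0$ is the *lag*. All coefficients may vary with time and depend on the whole model.

Throughout, *filter* means a rule of this kind. Linearity is the usual restriction [9]–[11] that prevents a node from packing several real numbers into one.

A filter has *period $p$* if every node generates its broadcasts by a finite-dimensional linear recursion with $p$-periodic coefficients and zero initial memory. The recursion is driven by the node's measurements and the broadcasts it hears. The output rule is left unrestricted.

The performance index is the average mean square error

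$$
J=\limsup_{t\to\infty}\frac1{Nt}\sum_{i=1}^N\sum_{k=1}^t\mathbb E\|\hat x_{i,k}-x_k\|^2 .
$$

The corresponding error of the CKF, which uses all measurements up to time $k$, is denoted by $J_c$.

### C. Problem Formulation

Let $J^*(L,\ell)$ be the infimum of $J$ over filters with $L$ fusion steps and lag $\ell$, and put $J^*(L)=\inf_\ell J^*(L,\ell)$. Two questions are studied.

1. Which period does a filter need in order to approach the optimum?
2. Can the trade-off $L\mapsto J^*(L)$ be evaluated from the model, at least approximately?

### D. Useful Lemmas

**Lemma 1.** Let $0<\kappa\le\min_k\lambda_{\min}(Q_k)^{1/2}/(1+\max_k\|A_k\|_2)$. Let $\mathbf x$ and $\mathbf v$ stack the states and measurement noises at times $1,\dots,t$, and let $\mathbf R$ be the covariance of $\mathbf v$. Then, for all matrices $F,G$,

$$
\mathbb E\|F\mathbf x+G\mathbf v\|^2\ge\kappa^2\|F\|^2+\operatorname{tr}(G\mathbf RG^T).
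$$

*Proof.* By (1), $\mathcal A\mathbf x=(A_0x_0+\omega_0,\omega_1,\dots,\omega_{t-1})$, where $\mathcal A$ is invertible and $\|\mathcal A\|_2\le1+\max_k\|A_k\|_2$. Hence $\operatorname{Cov}(\mathbf x)\ge\kappa^2I$. The claim follows from the independence of $\mathbf x$ and $\mathbf v$. ∎

The next lemma is an approximate form of a theorem of Flanders [19]. Related decompositions occur in the noncommutative Khintchine inequalities [20].

**Lemma 2.** Let $\Phi_1,\dots,\Phi_d$ be complex matrices of equal size, let $r\ge1$ be an integer, and let $\eta_0>0$. Suppose that for every $g\in\mathbb R^d$, the matrix $\sum_jg_j\Phi_j$ is within distance $\eta_0\|g\|$ of a matrix of rank at most $r$. Then there are projections $\Pi_1,\Pi_2$ of corank at most $12r$ such that

$$
\sum_j\|\Pi_1\Phi_j\Pi_2\|^2\le48d\eta_0^2 .
$$

See Appendix A for the proof.

A *projective family* of size $D$ consists of projections $E_{x,\alpha}\in\mathbb C^{D\times D}$, with $x$ in a finite set $\mathcal X$ and $1\le\alpha\le\nu$, such that $\sum_\alpha E_{x,\alpha}=I$ for every $x$.

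**Lemma 3** ($\mathrm{MIP}^*=\mathrm{RE}$ [17]; see also [18]). There is an algorithm that maps each Turing machine to $\mathcal X$, $\nu$ and a set $\mathcal Z$ of quadruples $(x,y,\alpha,\beta)$ with the following properties.

- If the machine halts, some projective family satisfies $E_{x,\alpha}E_{y,\beta}=0$ on $\mathcal Z$.
- Otherwise, every projective family, of any size $D$, has a pair $(x,y)$ with
$$
\sum_{\alpha,\beta:\,(x,y,\alpha,\beta)\in\mathcal Z}\operatorname{tr}(E_{x,\alpha}E_{y,\beta})\ge D/2 .
$$

This is the synchronous form of the theorem. The set $\mathcal Z$ lists the losing answers to the question pairs that have positive probability. The two cases say that the game has a perfect finite-dimensional synchronous strategy, or has value at most $1/2$.

## III. Period Analysis

### A. Quadratic Systems and Block Schemes

A *quadratic system* $\mathcal R$ is a finite set of rational polynomials of degree at most two in noncommuting letters, containing $s^2-1$ for every letter $s$. A *$\delta$-solution of size $D$* is a family of Hermitian matrices $U_s\in\mathbb C^{D\times D}$ such that

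$$
U_s^2=I,\qquad \|r(U)\|\le\delta\sqrt D\quad(r\in\mathcal R).
$$

The solution is *exact* if $\delta=0$.

Fix $\mathcal R$, a rational $\delta\in(0,1]$ and an integer $K\ge1$. After adding dummy letters, assume that the number $q$ of letters is a perfect square. Let the integer $c\ge2$ bound the sum of the absolute coefficients of each $r\in\mathcal R$. Let $\mathcal W_m$ be the set of words of length at most $m$, including the empty word $1$, and let $\mathcal F_m$ be its real span. Put

$$
a=104K,\qquad\Gamma=8K^2a,\qquad\theta=\frac{\delta^2}{2816c^3q^5},\qquad\iota=\Big\lceil\frac{26K}{\theta^2}\Big\rceil,\qquad\eta=\frac{\theta^\iota}2 .
$$

Choose $m\ge2$ such that

$$
2cq\,\Gamma(2m+1)^2(1+\theta)^{-(m-1)/2}\le\eta.\tag{2}
$$

Then set

$$
d=a|\mathcal W_m|,\qquad\Gamma_1=(2m+1)^2q^m\Gamma,\qquad\epsilon=\frac\eta{14d\Gamma_1},\qquad\gamma_u=\frac{q^{-|u|/2}}{|u|+1},
$$

where $|u|$ is the length of the word $u$. Note that $\epsilon\Gamma\le\eta\le1$ and $\sum_u\gamma_u^2<2$.

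The letter $e$ ranges over the standard basis of $\mathbb R^a$, and $(e\otimes u)f$ means $e\otimes uf$. Form the following *lists* of vectors in $\mathbb R^a\otimes\mathcal F_{2m}$.

- For every nonzero $g\in\mathbb R^a\otimes\mathcal F_m$ whose $d$ coordinates are multiples of $\epsilon/d$ in $[-1,1]$, take the *grid list* $(gf)_{f\in\mathcal W_m}$.
- Take two copies of the *relation list*, which contains all $e\otimes urf$ with $u\in\mathcal W_{m-2}$, $r\in\mathcal R$ and $f\in\mathcal W_m$.

Number the entries of all lists consecutively as $b_1,\dots,b_M$.

A *scheme of size $T$* consists of a linear map $\phi:\mathbb R^a\otimes\mathcal F_{2m}\to\mathbb C^{aT\times T}$ and matrices $Y_1,\dots,Y_M\in\mathbb C^{aT\times T}$. For every list, with at most one exception, the matrices $Y_j$ of that list placed side by side must have rank at most $2KT$. The *cost* $\mathcal E$ of a scheme is defined by

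$$
T\mathcal E=\sum_{e,u}\gamma_u^2\|\phi(e\otimes u)\|^2+\frac1{\epsilon^2}\sum_e\|\phi(e\otimes1)-e\otimes I_T\|^2+\frac1{\epsilon^2}\sum_j\|\phi(b_j)-Y_j\|^2.\tag{3}
$$

**Lemma 4.** If a scheme of size $T$ has cost at most $\Gamma^2$, then $\mathcal R$ has a $\delta$-solution of size at most $26KT$.

See Appendix B for the proof.

*Remark 1.* The solution is extracted from a Hankel matrix, following Ho and Kalman [21] and Fliess [22]. Extra communication raises the rank of this matrix, which merely enlarges the solution. Extra error multiplies its entries by a constant, which does not change their exponential growth rate. Subexponential growth makes the solution nearly unitary, in the spirit of Sz.-Nagy's averaging argument [23]. This is why both factors can be arbitrary.

### B. From Equations to Sensor Networks

**Theorem 1.** Given $\mathcal R,\delta,K$ as above, one can compute $n_0$ such that every plant of dimension $n\ge n_0$ admits time-invariant sensors with the following properties.

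1. If $\mathcal R$ has an exact solution of size $D$, then a filter with $L=1$, period $2D$ and lag $4D-1$ satisfies $J\le(1+1/K)J_c$.
2. If a filter with $L\le K$ and lag $\ell$ satisfies $J\le KJ_c$, then $\mathcal R$ has a $\delta$-solution of size at most $26K(\ell+1)$. If this filter has period $p$, there is also a $\delta$-solution of size at most $26Kp$.

The sensor data are rational, and the stacked observation matrix has full column rank. For a rational plant, the sensors can be computed.

*Proof.* Put $n_0=a+M+1$. Denote the first $a$ state coordinates by $z$ and the next $M$ by $\xi_1,\dots,\xi_M$. Choose a rational $\kappa$ as in Lemma 1, and set

$$
\sigma=\kappa\epsilon,\qquad\sigma_0=4Ka\sigma,\qquad\Lambda=2n/\epsilon .
$$

There are three types of sensors, all with independent noise components.

- *Type 1.* For each $e$ and $u\in\mathcal W_{2m}$, a scalar sensor measures the coefficient of $e\otimes u$ in $z\otimes1+\Lambda\sum_j\xi_jb_j$. Its noise has standard deviation $\sigma\gamma_u$.
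- *Type 2.* For each list, one sensor measures all $\xi_j$ whose indices belong to that list. Each noise component has standard deviation $\sigma/(\Lambda Mcd)$.
- *Type 3.* Each state coordinate outside $z$ is measured by a scalar sensor. The standard deviation is $\sigma_0$ for the last coordinate and $\sigma/n$ for the others.

Thus the $\xi_j$ act as strong interference, which only the type 2 sensors measure well enough to cancel. Their contributions must be aligned in few dimensions, an idea familiar from [24].

*Step 1: the centralized error.* Consider a window of $T$ instants, and use bold letters for signals stacked over it. Write $\mathbf y_{e,u}$ and $\mathbf y_j$ for the type 1 and type 2 measurements. Let $\phi$ be any real linear map with $\phi(e\otimes1)=e\otimes I_T$ and $\|\phi(e\otimes u)\|^2\le T$. Consider

$$
\hat{\mathbf z}=\sum_{e,u}\phi(e\otimes u)\mathbf y_{e,u}-\Lambda\sum_j\phi(b_j)\mathbf y_j.\tag{4}
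$$

The interference cancels, so $\hat{\mathbf z}-\mathbf z$ contains only measurement noise. Since $\|\phi(b_j)\|\le cd\sqrt T$, its mean square per instant is at most $(2a+1)\sigma^2$. Estimate the other coordinates by their type 3 measurements. The total error per instant is then at most

$$
\sigma_0^2+(2a+2)\sigma^2\le\Big(1+\frac1{4K}\Big)\sigma_0^2.\tag{5}
$$

Taking $T=1$ and $\phi(e\otimes u)=0$ for $u\ne1$ shows that (5) bounds $J_c$.

The last state coordinate enters only one sensor. By Lemma 1, every linear estimate of it has error at least

$$
\min_h\{\sigma_0^2h^2+\kappa^2(h-1)^2\}=\frac{\sigma_0^2}{1+\sigma_0^2/\kappa^2}.
$$

Since $\sigma_0/\kappa\le4Ka/\Gamma=1/(2K)$, one obtains

$$
\Big(1+\frac1{4K}\Big)^{-1}\sigma_0^2\le J_c\le\Big(1+\frac1{4K}\Big)\sigma_0^2.\tag{6}
$$

*Step 2: a filter from an exact solution.* Replace each $U_s$ by its real representation. This gives an exact solution by real symmetric orthogonal matrices of size $T=2D$. Use (4) with $\phi(e\otimes f)=e\otimes f(U)$.

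The map $\phi$ vanishes on the relation lists. On a grid list, $\phi(gf)=\phi(g)f(U)$. Hence the contribution of that list to (4) is $-\Lambda\phi(g)$ times

$$
\sum_{f\in\mathcal W_m}f(U)\,\mathbf y_{j(g,f)}\in\mathbb R^T,\tag{7}
$$

where $j(g,f)$ is the index of the entry $gf$.

Divide time into windows of length $T$. Each scalar sensor broadcasts its measurements as they arrive. Each grid sensor computes (7) at the end of a window and broadcasts its $T$ entries during the next window. Every node can then evaluate (4). This filter has $L=1$, period $T$ and lag $2T-1$. By (5) and (6),

$$
J\le\Big(1+\frac1{4K}\Big)^2J_c\le\Big(1+\frac1K\Big)J_c .
$$

*Step 3: a scheme from a filter.* Suppose $L\le K$ and $J\le KJ_c$. By (6), $J<2K\sigma_0^2$. For every $T$, there are therefore a node $i$ and a window $\{tT+1,\dots,tT+T\}$ on which the total error of node $i$ is at most $2K\sigma_0^2T$.

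Write this node's estimate of $\mathbf z$ as a linear function of all measurements. For measurements inside the window, denote the coefficient of $\mathbf y_{e,u}$ by $\phi(e\otimes u)$, that of $\mathbf y_j$ by $-\Lambda Y_j$, and that of the type 3 measurement of $\xi_j$ by $Z_j$. Lemma 1 gives

$$
\begin{aligned}
2K\sigma_0^2T\ge{}&\sigma^2\sum_{e,u}\gamma_u^2\|\phi(e\otimes u)\|^2+\kappa^2\sum_e\|\phi(e\otimes1)-e\otimes I_T\|^2\\
&+\sum_j\Big(\frac{\sigma^2}{n^2}\|Z_j\|^2+\kappa^2\|\Lambda(\phi(b_j)-Y_j)+Z_j\|^2\Big).
\end{aligned}
$$

Because $\kappa\ge\sigma/n$, each term of the last sum is at least $\sigma^2\Lambda^2\|\phi(b_j)-Y_j\|^2/(2n^2)$. The right-hand side is thus at least $\sigma^2T\mathcal E$, and

$$
\mathcal E\le2K\sigma_0^2/\sigma^2\le\Gamma^2/2.\tag{8}
$$

It remains to check the ranks. Take a type 2 node other than $i$, and set all measurements to zero except those of this node inside the window. The node makes $L(T+\ell)$ broadcasts between the start of the window and the last relevant estimate. If all of them vanish, every other node has only zero data, so the estimate vanishes. The matrix of this list therefore has rank at most $L(T+\ell)$.

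With $T=\ell+1$, the pair $(\phi,Y)$ is a scheme. Lemma 4 gives the first claim of part 2.

*Step 4: periodic filters.* Suppose the filter has period $p$, and let $\mu$ be the total dimension of its memories. Take $(\phi,Y)$ from Step 3 with $T=p\tau$, where $\tau$ is large.

Consider a type 2 node other than $i$. With incoming broadcasts set to zero, its recursion over one period is $\chi^+=\mathbf A\chi+\mathbf B\mathbf u$. Its broadcasts in that period are $\mathbf C\chi+\mathbf D\mathbf u\in\mathbb R^{Lp}$.

Call a complex measurement record on the window *silent* if, from some initial memory $\chi$, it produces zero broadcasts and returns the memory to $\chi$. If $\chi=0$, the record never affects another node, so the matrix of the list annihilates it. Hence this matrix maps all silent records into a space of dimension at most $\dim\chi$.

Let $\Pi$ project onto the orthogonal complement of the sum of these spaces. Its corank is at most $\mu$. Replace $(\phi,Y)$ by $(\Pi\phi,\Pi Y)$. All silent records are now annihilated, and the cost rises by at most $\mu/(\epsilon^2T)$.

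For each $\zeta$ with $\zeta^\tau=1$, put $F_\zeta=\tau^{-1/2}(1,\zeta,\dots,\zeta^{\tau-1})^T\otimes I_p$ and define

$$
\phi^\zeta=(I_a\otimes F_\zeta^*)\,\phi\,F_\zeta,\qquad Y_j^\zeta=(I_a\otimes F_\zeta^*)Y_jF_\zeta .
$$

The $F_\zeta$ are isometries with orthogonal ranges. The costs (3) of these $\tau$ pairs of size $p$ therefore average at most $\Gamma^2/2+\mu/(\epsilon^2T)$.

Discard the at most $\mu$ values of $\zeta$ that are eigenvalues of some $\mathbf A$. For a remaining $\zeta$, let $\mathbf u$ lie in the kernel of $\mathbf C(\zeta I-\mathbf A)^{-1}\mathbf B+\mathbf D$. Then the record $(\mathbf u,\zeta\mathbf u,\dots,\zeta^{\tau-1}\mathbf u)$ is silent. Hence the corresponding list of $Y^\zeta$ has rank at most $Lp$.

For large $\tau$, one of the remaining pairs is a scheme of size $p$ and cost at most $\Gamma^2$. Lemma 4 completes the proof. ∎

*Remark 2.* Part 2 also holds on incomplete graphs, since deleting links only restricts the filter. The bounds (6) hold for the centralized smoother with any lag, so the theorem is unchanged if that smoother is used as the benchmark.

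### C. The Advantage of Long Periods

**Theorem 2.** Let $K,p\ge1$ be integers. Every plant of sufficiently large dimension admits time-invariant sensors such that:

1. some periodic filter with $L=1$ and finite lag satisfies $J\le(1+1/K)J_c$;
2. every filter with $L\le K$ and period at most $p$ satisfies $J>KJ_c$, whatever its lag.

Moreover, there is a stable time-invariant plant, with time-invariant sensors, for which both statements hold and the filter in statement 1 has zero lag.

*Proof.* Take $q=(26Kp+1)^2$ letters, the relations $s^2-1$ and $st+ts$ for $s\ne t$, and $\delta=1/q$. With $Z=\operatorname{diag}(1,-1)$ and $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the matrices $Z^{\otimes(s-1)}\otimes X\otimes I_2^{\otimes(q-s)}$, $1\le s\le q$, form an exact solution.

A $\delta$-solution of size $D$ satisfies $\operatorname{tr}U_s^2=D$ and $|\operatorname{tr}(U_sU_t)|\le D/(2q)$ for $s\ne t$. Its Gram matrix is strictly diagonally dominant, so the $U_s$ are linearly independent. Hence $D^2\ge q$, and $D>26Kp$. Both statements follow from Theorem 1.

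For the last assertion, apply this result with $2K$ in place of $K$ to the plant $A_k=0$, $Q_k=I$. Let $\ell\ge1$ be the lag of the good filter. For small $\varepsilon>0$, define a new state $\bar x=(\bar x^0,\dots,\bar x^\ell)$ by

$$
\bar x^0_{k+1}=\varepsilon\omega_k,\qquad\bar x^h_{k+1}=\bar x^{h-1}_k+\varepsilon^2\omega^h_k\quad(0<h<\ell),\qquad\bar x^\ell_{k+1}=\varepsilon^{-1}\bar x^{\ell-1}_k+\varepsilon^2\omega^\ell_k ,
$$

where the $\omega^h_k$ are independent standard noises. Let the sensors read $x_k=\bar x^0_k/\varepsilon$.

For $k>\ell$, the state $\bar x_k$ differs from $(0,\dots,0,x_{k-\ell})$ by $O(\varepsilon)$ in root mean square. Filters for $\bar x$ with lag $\ell'$ and filters for $x$ with lag $\ell+\ell'$ can therefore be converted into each other. The broadcasts are unchanged, and $\sqrt J$ rises by at most $O(\varepsilon)$. Since $x_k$ is white, its centralized error does not depend on the lag. For small $\varepsilon$, the two inequalities with $2K$ thus imply those with $K$ for the new plant, and the good filter has zero lag. ∎

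## IV. Performance Gap Analysis

Fix any computable sequence of rational periodic plants, one for each dimension $n$. Examples are the random walks $A_k=I$ and the stable plants $A_k=I/2$, with $Q_k=I$. A *network* is one of these plants together with rational time-invariant sensors whose stacked observation matrix has full column rank.

**Theorem 3.** For every integer $K\ge2$, there is an algorithm that maps each Turing machine to a network with the following properties.

- (a) If the machine halts, some periodic filter with $L=1$ and finite lag satisfies $J\le(1+1/K)J_c$.
- (b) Otherwise, every filter with $L\le K$, periodic or not and of any lag, satisfies $J>KJ_c$.

Hence no algorithm distinguishes the networks satisfying the conclusion of (a) from those satisfying the conclusion of (b).

*Proof.* Take $\mathcal X,\nu,\mathcal Z$ from Lemma 3. Introduce letters $s_{x,\alpha}$ and write $\pi_{x,\alpha}=(1-s_{x,\alpha})/2$. Let $\mathcal R$ consist of

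$$
s_{x,\alpha}^2-1,\qquad\sum_\alpha\pi_{x,\alpha}-1,\qquad\pi_{x,\alpha}\pi_{x,\beta}\quad(\alpha\ne\beta),\qquad\pi_{x,\alpha}\pi_{y,\beta}\quad\text{on }\mathcal Z .
$$

Put $\delta=1/(10\nu^4)$. If the machine halts, then $I-2E_{x,\alpha}$ is an exact solution. By Theorem 1, it suffices to show that the existence of a $\delta$-solution implies halting.

Given a $\delta$-solution of size $D$, let $P_{x,\alpha}=\pi_{x,\alpha}(U)$. These are projections, and a standard rounding turns them into a projective family. Fix $x$ and omit it from the notation. Put $B=\sum_\alpha\alpha P_\alpha$. Assign each eigenvalue of $B$ to a nearest element of $\{1,\dots,\nu\}$, and let $E_\alpha$ be the resulting spectral projections.

One has $\|(B-\alpha I)P_\alpha\|\le\nu^2\delta\sqrt D$. On the range of $I-E_\alpha$, the eigenvalues of $B-\alpha I$ have modulus at least $1/2$. Hence $\|(I-E_\alpha)P_\alpha\|\le2\nu^2\delta\sqrt D$. The identity

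$$
E_\alpha-P_\alpha=E_\alpha\Big(I-\sum_\beta P_\beta\Big)+\sum_{\beta\ne\alpha}E_\alpha(I-E_\beta)P_\beta-(I-E_\alpha)P_\alpha
$$

then gives $\|E_\alpha-P_\alpha\|\le3\nu^3\delta\sqrt D$. On $\mathcal Z$, it follows that

$$
\operatorname{tr}(E_{x,\alpha}E_{y,\beta})=\|E_{x,\alpha}E_{y,\beta}\|^2\le49\nu^6\delta^2D .
$$

For every $(x,y)$, the sum in Lemma 3 is thus at most $49\nu^8\delta^2D<D/2$. So the machine halts. ∎

**Corollary 1.** Let $K\ge2$ be an integer.

1. No algorithm computes, for every network, a rational number $\hat J$ with $J^*(K)/K\le\hat J\le KJ^*(1)$.
2. Let $f$ be any computable integer-valued function of the network. There is a network satisfying the conclusion of (a) on which every filter with $L\le K$ and $J\le KJ_c$ has lag greater than $f$ and, if it is periodic, period greater than $f$.

*Proof.* For part 1, apply Theorem 3 with $4K^2$ in place of $K$. By (6), halting implies $\hat J<2K\sigma_0^2$, and nonhalting implies $\hat J>3K\sigma_0^2$. Since $\sigma_0$ is known, $\hat J$ would decide the halting problem.

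Suppose part 2 fails. By Theorem 1, the system $\mathcal R$ of every halting machine then has a $\delta$-solution of size at most $26K(f+1)$. The system of a nonhalting machine has none. The existence of a $\delta$-solution of a given size is decidable by Tarski's theorem [25], so halting would be decidable. ∎

*Remark 3.* Theorem 3 also has a real-time form. Suppose the network observes $T$ independent copies of the plant, and each broadcast carries $T$ numbers. With the copy index in place of time, the filter of Step 2 is memoryless and has zero lag. Step 3 applies with blocks of size $T(\ell+1)$. The same undecidability therefore holds for zero-lag tracking of an unspecified number of targets.

For a single stable plant, prescribing the lag restores computability.

**Theorem 4.** Suppose the data in (1) are rational and $A_{\mathcal T-1}\cdots A_0$ is Schur stable. One can compute a constant $c_0$ such that, for all $L,\ell$ and every multiple $p>\ell$ of $\mathcal T$, the infimum of $J$ over filters with $L$ steps, lag $\ell$ and period $p$ is at most

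$$
J^*(L,\ell)+c_0(\ell+1)/p .
$$

Moreover, $J^*(L,\ell)$ can be computed to any accuracy.

*Proof.* Consider filters that erase all memories every $p$ instants, use the same coefficients in every block, and estimate the last $\ell$ states of each block by zero. The steady-state covariance of $x_k$ is rational. Hence the error of such a filter is a rational polynomial in finitely many coefficients. Its infimum $V_p$ is computable by [25], and $V_p\ge J^*(L,\ell)$.

Let $c_1$ bound the trace of the steady-state covariance, so that $J^*(L,\ell)\le c_1$. Take any filter with $L$ steps, lag $\ell$ and finite $J$. Write $\hat x_{i,k}=\sum_sh_{i,k,s}y_s$, where $y_s=C_sx_s+v_s$ stacks the measurements, and let $\varepsilon_{i,k}$ be its mean square error.

For a multiple $b$ of $\mathcal T$, setting $y_1,\dots,y_b$ to zero defines a block rule on $b+1,\dots,b+p$. For $k\le b+p-\ell$, the error of this rule is a sum of two independent terms. The first is the part of the original error caused by $\omega_s$ for $s\ge b$ and $v_s$ for $s>b$. Its mean square is at most $\varepsilon_{i,k}$. The second is $B_{i,k,b}x_b$, where

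$$
B_{i,k,b}=\sum_{s>b}h_{i,k,s}C_s\Psi(s,b)-\Psi(k,b)
$$

and $\Psi$ is the state transition matrix.

Since $\Psi$ decays exponentially, Young's convolution inequality applies. Measurement noise gives $\sum_s\|h_{i,k,s}\|^2\le\varepsilon_{i,k}/\min_{j,t}\lambda_{\min}(R_{j,t})$. Together these yield

$$
\sum_{b<k}\|B_{i,k,b}\|^2\le c_2(1+\varepsilon_{i,k})
$$

with a computable $c_2$. Repeating the block rule periodically shows that

$$
pV_p\le\ell c_1+\frac1N\sum_i\sum_{k=b+1}^{b+p}\big(\varepsilon_{i,k}+c_1\|B_{i,k,b}\|^2\big).
$$

Average over $b=0,\mathcal T,2\mathcal T,\dots$. Each $k$ lies in at most $p/\mathcal T$ of these blocks, so

$$
V_p\le J+\frac{\ell c_1+\mathcal Tc_1c_2(1+J)}p .
$$

Letting $J$ decrease to $J^*(L,\ell)\le c_1$ proves both assertions. ∎

*Remark 4.* For stable plants, each $J^*(L,\ell)$ is therefore computable from the model, while the limit as $\ell\to\infty$ is not. This is consistent with the exponential bound in [5], which concerns one algorithm as the communication per sample grows.

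## V. An Example

A small instance shows the mechanism. Take $a=2$ and two letters $s,t$, and omit the symbol $\otimes$. Six type 1 sensors measure the coefficients in $\mathbb R^2\otimes\mathcal F_1$. Six type 2 sensors hold the lists

$$
(g,\,gs,\,gt),\quad g\in\{e_1,e_2,e_1+e_2\},\qquad(e_1+e_2h,\;e_1h+e_2),\quad h\in\{s,t,s+t\}.
$$

Estimator (4) can be implemented with one broadcast per sample exactly when every list has rank at most $T$ under $\phi$.

For $T=1$ this is impossible, even with complex coefficients. The first three lists force $\phi(e_is)=\alpha e_i$ and $\phi(e_it)=\beta e_i$, with $\alpha,\beta$ independent of $i$. The last three then require $\alpha^2=\beta^2=(\alpha+\beta)^2=1$, which has no solution.

For $T=2$, take $\phi(e_ih)=e_i\otimes h(U)$ with

$$
U_s=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad U_t=\frac12\begin{bmatrix}-1&\sqrt3\\\sqrt3&1\end{bmatrix}.
$$

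The matrices $U_s$, $U_t$ and $U_s+U_t$ all square to $I$, so every list has rank two. A filter of period two thus cancels the interference exactly, by mixing consecutive samples with matrices that do not commute.

## VI. Conclusion

This paper has studied the best accuracy attainable by linear distributed filters with a given number of scalar fusion steps. Periodic filters can be arbitrarily better than time-invariant ones, even in real time. With unrestricted lag, the optimal trade-off cannot be approximated within any constant factors, and the necessary period has no computable bound. With a prescribed lag and a stable plant, the optimum is computable.

The hard networks are very large and combine sensors of very different precision. Networks of bounded dimension, and unstable plants with a prescribed lag, are not settled here.

## Appendix A: Proof of Lemma 2

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E\|g\|^2=d$. Put

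$$
X=t\sum_jg_j\Phi_j,\qquad t^2=\frac r{2d\eta_0^2},\qquad G_1=(I+XX^*)^{-1},\qquad G_2=(I+X^*X)^{-1}.
$$

Splitting $g$ into real and imaginary parts shows that $X$ is within $\sqrt2\,t\eta_0\|g\|$ of rank $2r$. Let $\varrho=\operatorname{tr}(XG_2X^*)=\sum_i\sigma_i^2/(1+\sigma_i^2)$, where the $\sigma_i$ are the singular values of $X$. The Eckart–Young theorem gives $\varrho\le2r+2t^2\eta_0^2\|g\|^2$, so $\mathbb E\varrho\le3r$.

Direct differentiation gives $\partial(G_2X^*)/\partial\bar g_j=tG_2\Phi_j^*G_1$. Gaussian integration by parts, $\mathbb E[g_jF]=\mathbb E[\partial F/\partial\bar g_j]$, therefore yields

$$
\mathbb E\varrho=\mathbb E\varsigma,\qquad\varsigma=t^2\sum_j\operatorname{tr}(\Phi_jG_2\Phi_j^*G_1)\ge0 .
$$

Fix $g$ with $\varrho+\varsigma\le6r$. Let $\Pi_i$ be the spectral projection of $G_i$ for $[1/2,1]$. Its corank is the number of singular values of $X$ above one, which is at most $2\varrho\le12r$. Since $\Pi_i\le2G_i$,

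$$
\sum_j\|\Pi_1\Phi_j\Pi_2\|^2\le4\varsigma/t^2\le48d\eta_0^2 .\qquad∎
$$

## Appendix B: Proof of Lemma 4

*Step 1: a Hankel matrix of nearly low rank.* For $g\in\mathbb R^a\otimes\mathcal F_m$, let $\Phi(g)$ be the block row $[\phi(gf)]_{f\in\mathcal W_m}$. A word in $\mathcal W_{2m}$ has at most $2m+1$ factorizations into two words. Hence (3) and the Cauchy–Schwarz inequality give $\|\Phi(g)\|\le\Gamma_1\sqrt T\|g\|$.

At every grid point $g$, the matrix $\Phi(g)$ is within $\epsilon\Gamma\sqrt T$ of rank $2KT$. If the list of $g$ is the exceptional one, use the list of $-g$. Every unit vector is within $\epsilon$ of a grid point. Thus Lemma 2 applies with $r=2KT$ and $\eta_0=2\epsilon\Gamma_1\sqrt T$. It gives projections of corank at most $24KT$ with

$$
\sum_e\sum_{u\in\mathcal W_m}\|\Pi_1\Phi(e\otimes u)\Pi_2\|^2\le192d\epsilon^2\Gamma_1^2T\le\eta^2T .
$$

Choose a relation list that is not exceptional. Let $\Pi_0$ project onto the vectors in the range of $\Pi_1$ that are orthogonal to all columns of the $Y_j$ in this list. Its corank is at most $26KT=aT/4$.

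Let $h(f)$ be the vertical stack of the matrices $\Pi_0\phi(e\otimes f)$. Then $[h(uf)]_{u,f\in\mathcal W_m}$ is within $\eta\sqrt T$ of its product with $I-\Pi_2$, which has rank at most $24KT$. Moreover, (3) gives

$$
\sum_{|u|=t}\|h(u)\|^2\le q^t(t+1)^2\Gamma^2T\quad(t\le 2m),\qquad\sum_{u\in\mathcal W_{m-2},\,f\in\mathcal W_m}\|h(urf)\|^2\le\eta^2T\quad(r\in\mathcal R).\tag{9}
$$

Put $\rho=\sqrt{q(1+\theta)}\le\sqrt{2q}$, and define the weighted Hankel matrix

$$
H=\big[\rho^{-|u|-|f|}h(uf)\big]_{u,f\in\mathcal W_m}.
$$

It is also within $\eta\sqrt T$ of rank $24KT$. Hence at most $26KT$ of its singular values exceed $2\eta=\theta^\iota$.

At least $T/4$ singular values of $H$ exceed one. To see this, let $h_0$ stack the matrices $\Pi_0(e\otimes I_T)$. The matrix $aI-h_0^*h_0$ is positive semidefinite, and its trace is the corank of $\Pi_0$. So at least $T/2$ singular values of $h_0$ are at least $\sqrt{a/2}>5$. By (3), $\|h(1)-h_0\|^2\le T$. By Mirsky's inequality, at most $T/16$ of these values fall to one or below in $h(1)$. Finally, $h(1)$ is a submatrix of $H$.

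*Step 2: shifts.* For each letter $s$, define matrices $S_s,S_s'$ by their action on block matrices $X$:

$$
(S_sX)_{u,f}=\rho X_{us,f},\qquad(XS_s')_{u,f}=\rho X_{u,sf}.
$$

Blocks with an index longer than $m$ are read as zero. Then

$$
\sum_sS_s^*S_s\le\rho^2I,\qquad\|S_s'\|_2\le\rho.\tag{10}
$$

Let $H^\partial$ retain the blocks of $H$ with $|u|+|f|\ge m-1$. By (9) and (2),

$$
\|H^\partial\|^2\le\Gamma^2T\sum_{t=m-1}^{2m}\frac{(t+1)^3}{(1+\theta)^t}\le\frac{\eta^2T}{(2cq)^2}.
$$

The $(u,f)$ block of $S_sH-HS_s'$ vanishes when $|u|,|f|<m$. The $(u,f)$ block of $r(S)H$ equals $\rho^{-|u|-|f|}h(urf)$ when $|u|\le m-2$. All remaining blocks of these two matrices depend only on $H^\partial$. Since $\|r(S)\|_2\le2cq$, it follows that

$$
\|S_sH-HS_s'\|\le\theta^\iota\sqrt T,\qquad\|r(S)H\|\le\theta^\iota\sqrt T.\tag{11}
$$

*Step 3: truncation.* Among the $\iota$ intervals $(\theta^{i+1},\theta^i]$ with $0\le i<\iota$, one contains at most $\theta^2T$ singular values of $H$. Denote it by $(\theta\tau,\tau]$. Let $\Pi$ and $\Pi'$ project onto the left singular vectors with singular values above $\tau$ and $\theta\tau$, respectively. By Step 1, $D=\operatorname{rank}\Pi$ lies in $[T/4,\,26KT]$.

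The truncated pseudoinverse $H^\dagger$ has rank $D$ and satisfies $HH^\dagger=\Pi$ and $\|H^\dagger\|_2\le1/\tau$. Write

$$
(I-\Pi)S_s\Pi=(\Pi'-\Pi)S_s\Pi+(I-\Pi')HS_s'H^\dagger+(I-\Pi')(S_sH-HS_s')H^\dagger .
$$

Here $\|(I-\Pi')H\|_2\le\theta\tau$ and $\theta^\iota\le\theta\tau$. The three terms therefore have norms at most $\rho\theta\sqrt T$, $\rho\theta\sqrt D$ and $\theta\sqrt T$. Hence

$$
\|(I-\Pi)S_s\Pi\|\le5\rho\theta\sqrt D .
$$

Let $V_s=\Pi S_s\Pi$, regarded as a $D\times D$ matrix on the range of $\Pi$. The last bound gives $\|\Pi S_sS_t\Pi-V_sV_t\|\le10q\theta\sqrt D$. By (11), $\|r(S)\Pi\|\le2\theta\sqrt D$. Thus

$$
\|r(V)\|\le\theta_1\sqrt D\quad(r\in\mathcal R),\qquad\theta_1=11cq\theta=\Big(\frac\delta{16cq^2}\Big)^2.\tag{12}
$$

*Step 4: passing to Hermitian matrices.* By (10), $\sum_s\|V_s\|^2\le q(1+\theta)D$. Applying (12) to $s^2-1$ gives $\operatorname{Re}\operatorname{tr}V_s^2\ge(1-\theta_1)D$. Therefore

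$$
\sum_s\|V_s-V_s^*\|^2=2\sum_s\big(\|V_s\|^2-\operatorname{Re}\operatorname{tr}V_s^2\big)\le4q\theta_1D .
$$

Let $B_s=(V_s+V_s^*)/2$ and $U_s=\operatorname{sign}(B_s)$, with $\operatorname{sign}(0)=1$. Then $U_s$ is Hermitian and $U_s^2=I$. One has $\|B_s-V_s\|\le\sqrt{q\theta_1D}$ and

$$
\|U_s-B_s\|\le\|B_s^2-I\|\le\theta_1\sqrt D+2\rho\|B_s-V_s\| .
$$

Hence $\|U_s-V_s\|\le5q\sqrt{\theta_1D}$. Since every $r\in\mathcal R$ has degree at most two,

$$
\|r(U)\|\le\theta_1\sqrt D+5cq(1+\rho)\sqrt{\theta_1D}\le16cq^2\sqrt{\theta_1D}=\delta\sqrt D .\qquad∎
$$

## References

[1] S. Bittanti, P. Colaneri, and G. De Nicolao, "The difference periodic Riccati equation for the periodic prediction problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[2] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2007.

[3] S. Battilotti, F. Cacace, and M. d'Angelo, "A stability with optimality analysis of consensus-based distributed filters for discrete-time linear systems," *Automatica*, vol. 129, 2021.

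[4] J. Qian, P. Duan, Z. Duan, G. Chen, and L. Shi, "Consensus-based distributed filtering with fusion step analysis," *Automatica*, vol. 142, 2022.

[5] J. Qian, Z. Duan, P. Duan, and Z. Li, "Observation of periodic systems: Bridge centralized Kalman filtering and consensus-based distributed filtering," arXiv:2303.08575, 2023.

[6] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[7] F. Rego, "Steady state distributed Kalman filter," arXiv:2603.20013, 2026.

[8] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework," arXiv:2603.20144, 2026.

[9] M. Gastpar, P. L. Dragotti, and M. Vetterli, "The distributed Karhunen–Loève transform," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, 2007.

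[11] Z.-Q. Luo, G. B. Giannakis, and S. Zhang, "Optimal linear decentralized estimation in a bandwidth constrained sensor network," in *Proc. IEEE Int. Symp. Information Theory*, 2005.

[12] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[13] M. Médard, M. Effros, D. Karger, and T. Ho, "On coding for non-multicast networks," in *Proc. Allerton Conf.*, 2003.

[14] R. Dougherty, C. Freiling, and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," *Israel J. Math.*, vol. 252, 2022.

[16] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

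[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "$\mathrm{MIP}^*=\mathrm{RE}$," arXiv:2001.04383, 2020.

[18] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[19] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[20] G. Pisier and É. Ricard, "The non-commutative Khintchine inequalities for $0<p<1$," *J. Inst. Math. Jussieu*, vol. 16, 2017.

[21] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, 1966.

[22] M. Fliess, "Matrices de Hankel," *J. Math. Pures Appl.*, vol. 53, 1974.

[23] B. Sz.-Nagy, "On uniformly bounded linear transformations in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 11, 1947.

[24] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

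[25] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
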